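# Resolvents versus epigraphical projections for mixed variational inequality problems: the role of the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saejung [J. Inequal. Appl. 2024:42] revised the intermixed method for mixed variational inequalities with a constraint set $C$ and a convex function $f$. The revision assumes $\operatorname{dom}f\subset C$ and uses the projection onto $\operatorname{epi}f$ instead of the resolvent of $f$. We ask for which sets $C$ this assumption can be dropped, and whether the answer depends on the operator used. We settle both questions for inverse strongly monotone problems in separable Hilbert spaces, and for methods that know $C$ and access $f$ through exact oracle calls. With resolvents, some method converges on every solvable problem if and only if the boundary of $C$ contains no segment. With resolvents and function values, the condition is that the boundary segments lie on countably many lines. With epigraphical projections, it is that the boundary contains no triangle and that a countable set meets every inward normal half-strip over a boundary segment. Sufficiency is proved by a strongly convergent intermixed method. Necessity holds even for randomized methods and weak convergence. In particular, the second-order cone in dimension at least three can be treated by epigraphical projections but not by resolvents and function values.

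**Keywords:** Mixed variational inequality; Intermixed method; Resolvent; Epigraphical projection; Constraint qualification

## 1 Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex, with indicator function $\iota_C$ and metric projection $P_C$. We use the following terminology.

- $\Gamma_0$ is the class of proper, convex, lower semicontinuous functions $f:\mathcal H\to(-\infty,\infty]$.
- The *resolvent* of $f\in\Gamma_0$ is $J_f:=(\mathrm{Id}+\partial f)^{-1}$. Its *epigraphical projection* is the projection $P_{\operatorname{epi}f}$ in $\mathcal H\times\mathbb R$.
- *Segments* and *triangles* are always nondegenerate, and triangles are filled.

For $A:C\to\mathcal H$ and $f\in\Gamma_0$, let $\mathrm{VI}(C,A,f)$ be the set of all $x\in C\cap\operatorname{dom}f$ such that
$$\langle Ax,y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in C.$$

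**Intermixed Problem.** For $i=1,2$, let $f_i\in\Gamma_0$, let $A_i:C\to\mathcal H$ be $\alpha$-inverse strongly monotone, let $T_i:C\to C$ be nonexpansive, and let $g_i:\mathcal H\to\mathcal H$ be $\theta$-Lipschitzian, where $\alpha>0$ and $\theta\in(0,1)$. Assume that $\Omega_i:=\operatorname{Fix}(T_i)\cap\mathrm{VI}(C,A_i,f_i)\ne\varnothing$. Find the unique pair $(z_1,z_2)$ with
$$z_1=P_{\Omega_1}g_2(z_2),\qquad z_2=P_{\Omega_2}g_1(z_1).$$

Khuangsatung and Kangtunyakarn [2] approached this problem by inserting the resolvents of the $f_i$ into the intermixed method of [3]. Saejung [1] showed that their fixed point formula for $\mathrm{VI}(C,A,f)$ is false. He then assumed $\operatorname{dom}f_i\subset C$ and worked with epigraphical projections, following Mosco [4]. A formula that always holds when $C\cap\operatorname{dom}f\ne\varnothing$ is
$$\mathrm{VI}(C,A,f)=\operatorname{Fix}\big(J_{\lambda(f+\iota_C)}\circ(\mathrm{Id}-\lambda A)\big)\qquad(\lambda>0),\tag{1}$$
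but it involves a resolvent that is not among the data. This leads to our question.

*For which sets $C$ can the Intermixed Problem be solved with no further assumption linking $f_i$ and $C$? Does the epigraphical projection succeed on more sets than the resolvent?*

A *method* knows $C$ and all data except the convex functions. At each step it makes one oracle call about one of these functions and then outputs an approximate solution. Calls and outputs may depend in any way on the answers already received. We distinguish three types.

- Type $\mathsf R$ may ask for $(J_{\gamma f}y,\,f(J_{\gamma f}y))$, for any $y\in\mathcal H$ and $\gamma>0$.
- Type $\mathsf V$ may, in addition, ask for $f(y)$, for any $y\in\mathcal H$.
- Type $\mathsf E$ may, in addition to both, ask for $P_{\operatorname{epi}f}(y,r)$, for any $(y,r)\in\mathcal H\times\mathbb R$.

The rules of a *randomized* method also depend on a random seed, and are jointly measurable in the seed and the answers. No measurability is required of deterministic methods.

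A *flag* of $C$ is a triple $(a,b,\nu)$, where $a,b\in C$ are distinct, $\|\nu\|=1$, and
$$\langle\nu,a\rangle=\langle\nu,b\rangle=\max_{x\in C}\langle\nu,x\rangle .$$
Its *inward normal half-strip* is $\{x-t\nu:x\in[a,b],\ t\ge0\}$. Consider the following conditions.

- $(\mathsf R)$ The boundary $\operatorname{bd}C$ contains no segment.
- $(\mathsf V)$ Some countable set meets every segment in $\operatorname{bd}C$.
- $(\mathsf E)$ There is no triangle in $\operatorname{bd}C$, and some countable set meets the inward normal half-strip of every flag.

A countable set as in $(\mathsf V)$ meets each boundary segment in at least two points. Hence $(\mathsf V)$ holds exactly when the boundary segments lie on countably many lines. Since a triangle contains uncountably many disjoint segments, $(\mathsf R)\Rightarrow(\mathsf V)\Rightarrow(\mathsf E)$.

Theorem 10 shows that some method of a given type solves every Intermixed Problem on $C$ if and only if $C$ satisfies the condition with the same letter. The three conditions are different:

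| Set $C$ | Type $\mathsf R$ | Type $\mathsf V$ | Type $\mathsf E$ |
|---|---|---|---|
| Closed ball in $\mathcal H$ | yes | yes | yes |
| Square in $\mathbb R^2$ | no | yes | yes |
| Circular cone in $\mathbb R^3$ | no | no | yes |
| Noncircular elliptic cone, or cube, in $\mathbb R^3$ | no | no | no |

We now describe the closest earlier work. The convergence theorem for the splitting of Davis and Yin [6] requires a zero of $A+\partial f+\partial\iota_C$, which a solvable problem need not have. The Dykstra-like algorithm of Bauschke and Combettes [7] converges to $J_{f+\iota_C}y$ whenever $C\cap\operatorname{dom}f\neq\varnothing$, but it does not supply the error test needed to iterate (1). Ryu, Liu and Yin [8] obtain asymptotic feasibility and optimality of Douglas–Rachford splitting under strong duality. The nonexistence theorems of Adly, Bourdin and Caubet [9] and of Ryu [10] concern formulas and splittings of a prescribed algebraic form. We know of no earlier description of the admissible sets $C$, or of an earlier separation of the resolvent from the epigraphical projection in this sense.

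Several of our tools are borrowed. Cutting plane models with serious and null steps come from bundle methods [11, 12]. The necessity proof uses a resisting oracle in the sense of Nemirovsky and Yudin [13], together with the waiting argument of Gold [14]. We also use the following result.

**Theorem S** ([1, Theorem 3], with $\alpha_k=1/k$ and $\beta_k=1/2$) *Let $T,U:C\to C$ be nonexpansive with $\Omega:=\operatorname{Fix}(T)\cap\operatorname{Fix}(U)\ne\varnothing$, and put $S:=(\mathrm{Id}+T)/2$. For $u\in\mathcal H$ and $v_1\in C$, the sequence*
$$v_{k+1}:=\tfrac12Sv_k+\tfrac12P_C\big(\tfrac1ku+(1-\tfrac1k)Uv_k\big)$$
*converges strongly to $P_\Omega u$.*

Two standard lemmas are needed. The first follows by applying Xu's lemma [15] to $\max\{s_k-L,0\}$.

**Lemma 1** *Let $s_k,t_k\ge0$ and $\alpha_k\in[0,1]$ satisfy $s_{k+1}\le(1-\alpha_k)s_k+\alpha_kt_k$. If $\sum_k\alpha_k=\infty$ and $\limsup_kt_k\le L<\infty$, then $\limsup_ks_k\le L$.*

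**Lemma 2** ([5, 16]) *Let $f\in\Gamma_0$.*

(a) *The mappings $J_f$ and $\mathrm{Id}-J_f$ are nonexpansive, and the function $e_f(y):=f(J_fy)+\frac12\|y-J_fy\|^2$ has gradient $\mathrm{Id}-J_f$. In particular, $y\mapsto(J_fy,f(J_fy))$ is continuous.*

(b) *If $x\in\operatorname{dom}f$, then $(J_{\gamma f}x,f(J_{\gamma f}x))\to(x,f(x))$ as $\gamma\downarrow0$.*

(c) *The function $f$ is the supremum of the affine functions $f(p)+\langle v,\cdot-p\rangle$ with $v\in\partial f(p)$.*

(d) *The restriction of $f$ to any segment in $\operatorname{dom}f$ is continuous.*

## 2 Main results

### 2.1 An intermixed method with null steps

Let $f\in\Gamma_0$ and suppose that $F:=C\cap\operatorname{dom}f\ne\varnothing$. A *model* of $f$ is a sequence $\{(\varphi_n,D_n)\}_{n=1}^\infty$ with the following properties:

(M1) $\varphi_n\in\Gamma_0$, and $\varphi_n$ increases pointwise to $f$;

(M2) $D_1\subset D_2\subset\cdots$ are finite, possibly empty, subsets of $\operatorname{epi}f\cap(C\times\mathbb R)$;

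(M3) if $F$ is not a singleton, then $(x,f(x))$ lies in the closure of $D:=\bigcup_nD_n$ for every $x\in F$.

Given a model and $\lambda>0$, write $J:=J_{\lambda(f+\iota_C)}$ and $J_n:=J_{\lambda(\varphi_n+\iota_C)}$. With $\min\varnothing:=\infty$, define
$$\Delta_n(w):=\min_{(x,r)\in D_n}\Big\{\lambda r+\tfrac12\|x-w\|^2\Big\}-\min_{x\in C}\Big\{\lambda\varphi_n(x)+\tfrac12\|x-w\|^2\Big\}.$$
Both $J_n$ and $\Delta_n$ are determined by $C$, $\lambda$ and $(\varphi_n,D_n)$.

**Lemma 3** *For every $w\in\mathcal H$:*

(a) $J_nw\to Jw$;

(b) $\|J_nw-Jw\|^2\le2\Delta_n(w)$;

(c) *if $F$ is not a singleton, then $\Delta_n(w)\to0$.*

*Proof* Put $p_n:=J_nw$. Let $m_n$ be the second minimum in the definition of $\Delta_n(w)$, and let $m$ be the same minimum with $f$ in place of $\varphi_n$. Then $m_n\le m_{n+1}\le m<\infty$. Strong convexity gives
$$\lambda\varphi_n(x)+\tfrac12\|x-w\|^2\ge m_n+\tfrac12\|x-p_n\|^2\qquad(x\in C).\tag{2}$$
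Taking $x=p_k$ with $k\ge n$, we get $\|p_k-p_n\|^2\le2(m_k-m_n)$. Hence $p_n$ converges to some $p\in C$. By lower semicontinuity, $\lambda\varphi_n(p)+\frac12\|p-w\|^2\le\lim_km_k$ for every $n$. Letting $n\to\infty$ shows that $p=Jw$ and $m_n\to m$.

Taking $x=Jw$ in (2) and using (M2), we obtain $\frac12\|Jw-p_n\|^2\le m-m_n\le\Delta_n(w)$. Finally, if $F$ is not a singleton, then (M3) implies that the first minimum in $\Delta_n(w)$ also tends to $m$. □

In the next theorem, each of the two sequences has its own counter and moves only when its error test is passed. One of them may stop moving forever. For this reason the outputs are the auxiliary points $p_{i,n}$.

**Theorem 4** *Consider the Intermixed Problem, and let $\lambda\in(0,2\alpha]$. Suppose that a model of each $f_i$ is given, with associated $J_{i,n}$ and $\Delta_{i,n}$. Choose $x_{i,1}\in C$ and set $k_{i,1}:=1$. For $n\ge1$ and $i=1,2$, put*
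$$w_{i,n}:=x_{i,n}-\lambda A_ix_{i,n},\qquad p_{i,n}:=J_{i,n}w_{i,n}.$$
*Write $j:=3-i$, $k:=k_{i,n}$ and $S_i:=(\mathrm{Id}+T_i)/2$. If $2\Delta_{i,n}(w_{i,n})\le k^{-4}$, make the serious step*
$$x_{i,n+1}:=\tfrac12S_ix_{i,n}+\tfrac12P_C\big(\tfrac1kg_j(p_{j,n})+(1-\tfrac1k)p_{i,n}\big),\qquad k_{i,n+1}:=k+1.$$
*Otherwise make the null step $x_{i,n+1}:=x_{i,n}$, $k_{i,n+1}:=k$. Then $p_{i,n}\to z_i$ strongly for $i=1,2$.*

*Proof* The mapping $U_i:=J_{\lambda(f_i+\iota_C)}\circ(\mathrm{Id}-\lambda A_i):C\to C$ is nonexpansive, and $\operatorname{Fix}(T_i)\cap\operatorname{Fix}(U_i)=\Omega_i$ by (1). Lemma 3(a) gives
$$\varepsilon_n:=\max_i\|J_{i,n}(z_i-\lambda A_iz_i)-z_i\|\to0,$$
and nonexpansiveness gives
$$\|p_{i,n}-z_i\|\le\|x_{i,n}-z_i\|+\varepsilon_n.\tag{3}$$
Put $u_i:=g_j(z_j)$ and
$$\Phi_{i,k}x:=\tfrac12S_ix+\tfrac12P_C\big(\tfrac1ku_i+(1-\tfrac1k)U_ix\big).$$
This mapping is $(1-\frac1{2k})$-Lipschitzian, and $\|\Phi_{i,k}z_i-z_i\|\le\frac1{2k}\|u_i-z_i\|$. At a serious step, Lemma 3(b) yields $\|p_{i,n}-U_ix_{i,n}\|\le k^{-2}$. Therefore
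$$\|x_{i,n+1}-\Phi_{i,k}x_{i,n}\|\le\tfrac1{2k}\big(\theta\|p_{j,n}-z_j\|+\tfrac1k\big).\tag{4}$$

Choose $M\ge\max_i\|x_{i,1}-z_i\|$ so large that
$$(1-\theta)M\ge1+\sup_n\varepsilon_n+\max_i\|u_i-z_i\|.$$
By (3), (4) and induction, $\|x_{i,n}-z_i\|\le M$ for all $i$ and $n$. Thus $L_i:=\limsup_n\|p_{i,n}-z_i\|$ is finite. It suffices to prove that $L_i\le\theta L_j$ for $i=1,2$.

Suppose that the $i$th sequence makes only finitely many serious steps. Then $w_{i,n}$ is eventually equal to some $w$, and $\Delta_{i,n}(w)\not\to0$. By Lemma 3(c), $C\cap\operatorname{dom}f_i=\{z_i\}$. Lemma 3(a) now gives $p_{i,n}\to z_i$, so $L_i=0$.

Suppose instead that its serious steps occur at times $n_1<n_2<\cdots$. Let $v_1:=x_{i,1}$ and $v_{k+1}:=\Phi_{i,k}v_k$. By Theorem S, $v_k\to P_{\Omega_i}u_i=z_i$. By (4), the numbers $s_k:=\|x_{i,n_k}-v_k\|$ satisfy
$$s_{k+1}\le\big(1-\tfrac1{2k}\big)s_k+\tfrac1{2k}\big(\theta\|p_{j,n_k}-z_j\|+\tfrac1k\big).$$
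Lemma 1 gives $\limsup_n\|x_{i,n}-z_i\|\le\theta L_j$, and (3) completes the proof. □

The geometry of $C$ enters through the construction of models.

**Proposition 5** *Let $\mathsf X\in\{\mathsf R,\mathsf V,\mathsf E\}$, and suppose that $C$ satisfies $(\mathsf X)$. There is a deterministic procedure that, for every $f\in\Gamma_0$ with $C\cap\operatorname{dom}f\ne\varnothing$, produces a model of $f+c$ for some constant $c$. Each term of the model requires finitely many calls of type $\mathsf X$. For $\mathsf X=\mathsf R$ only $J_f$ is used, and for $\mathsf X=\mathsf E$ only $P_{\operatorname{epi}f}$ is used.*

*Proof* Let $Y$ be a countable dense subset of $\mathcal H$. For $\mathsf X\in\{\mathsf V,\mathsf E\}$, let $Q$ be the countable set in $(\mathsf X)$, enlarged to contain a dense subset of $C$.

*Step 1: the construction, with (M1) and (M2).*

Let $\mathsf X=\mathsf R$. After adding a constant to $f$, we may assume that $e_f(0)=0$. By Lemma 2(a), the number
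$$s_N(y):=\frac1N\sum_{l=1}^N\big\langle(\mathrm{Id}-J_f)(ly/N),y\big\rangle-\tfrac12\|y-J_fy\|^2$$
differs from $f(J_fy)$ by at most $\|y\|^2/N$. Each pair $(y,N)\in Y\times\mathbb N$ thus gives an affine minorant of $f$ and a point of $\operatorname{epi}f$, namely
$$s_N(y)-\frac{\|y\|^2}N+\langle y-J_fy,\cdot-J_fy\rangle\qquad\text{and}\qquad\Big(J_fy,\ s_N(y)+\frac{\|y\|^2}N\Big).$$
Enumerate the pairs. Let $\varphi_n$ be the maximum of the first $n$ minorants, and let $D_n$ consist of those of the first $n$ points that lie in $C\times\mathbb R$. If $v\in\partial f(p)$, then $p=J_f(p+v)$. Hence (M1) follows from Lemma 2(a) and (c).

For $\mathsf X=\mathsf V$, do the same with the exact values $f(J_fy)$ and no added constant. In addition, evaluate $f$ successively at the points of $Q$, and record $(q,f(q))$ whenever $q\in F$.

For $\mathsf X=\mathsf E$, write $P:=P_{\operatorname{epi}f}$ and enumerate $(Y\cup Q)\times\mathbb Q$ as $\zeta_1,\zeta_2,\dots$. Put
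$$D_n:=\{P\zeta_l:l\le n\}\cap(C\times\mathbb R),\qquad H_l:=\{z:\langle\zeta_l-P\zeta_l,z-P\zeta_l\rangle\le0\}.$$
Each $H_l$ contains $\operatorname{epi}f$. If $z\notin\operatorname{epi}f$, then $z\notin H_l$ whenever $\zeta_l$ is close enough to $z$. So $\bigcap_lH_l=\operatorname{epi}f$. As $f$ is proper, some $H_l$ is the epigraph of an affine function. From the first such index onward, $H_1\cap\dots\cap H_n$ is the epigraph of some $\varphi_n\in\Gamma_0$. We start the model at that index.

*Step 2: (M3) when $F$ meets $\operatorname{int}C$.*

Let $x\in F$. Moving slightly toward a point of $F\cap\operatorname{int}C$ and using Lemma 2(d), we may assume that $x\in\operatorname{int}C$. For $\mathsf X=\mathsf E$, the point $(x,f(x))$ is a limit of points $P\zeta_l$. For the other two types, Lemma 2(a) and (b) show that it is a limit of points $(J_fy,f(J_fy))$ with $y\in Y$. In either case the approximating points eventually lie in $C\times\mathbb R$. Hence $(x,f(x))\in\overline D$.

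*Step 3: (M3) when $F\subset\operatorname{bd}C$.*

Suppose that $F$ is not a singleton. This cannot happen under $(\mathsf R)$. By Lemma 2(d), it suffices to find in each segment $[a,b]\subset F$ a point $p$ with $(p,f(p))\in\overline D$. For $\mathsf X=\mathsf V$, any $p\in Q\cap[a,b]$ will do.

Let $\mathsf X=\mathsf E$. If $\operatorname{int}C=\varnothing$, then $C$ contains no triangle and so lies in a line. There is then a point $p\in Q\cap[a,b]$, and $P(p,r)=(p,r)$ for every rational $r\ge f(p)$.

If $\operatorname{int}C\ne\varnothing$, the separation theorem gives a unit vector $\nu$ with
$$\sup_{x\in C}\langle\nu,x\rangle\le\inf_{x\in\operatorname{dom}f}\langle\nu,x\rangle .$$
Then $(a,b,\nu)$ is a flag, so $q:=p-t\nu\in Q$ for some $p\in[a,b]$ and $t\ge0$. The half-space $\{(x,s):\langle\nu,x-p\rangle\ge0\}$ contains $\operatorname{epi}f$, and its nearest point to $(q,r)$ is $(p,r)$. Consequently $P(q,r)=(p,r)$ for every rational $r\ge f(p)$.

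In both cases $(p,f(p))\in\overline D$. □

### 2.2 Necessity of the geometric conditions

Let $\mathbb B$ be the closed unit ball of $\mathcal H\times\mathbb R$. For a flag $\omega=(a,b,\nu)$ and *heights* $s,t\in\mathbb R$, put
$$W:=[(a,s),(b,t)]+\{0\}\times[0,\infty),\qquad\hat\nu:=(\nu,0),\qquad\ell(x,r):=\langle\nu,x-a\rangle .$$
Then $\ell=0$ on $W$, $\ell\le0$ on $C\times\mathbb R$, and $\ell\le d(\cdot,W)$. We say that $\psi\in\Gamma_0$ *touches $C$ along* $(\omega,s,t)$ if there are $\varepsilon,K>0$ such that
$$W+\varepsilon(\hat\nu+\mathbb B)\ \subset\ \operatorname{epi}\psi\ \subset\ \{z:d(z,W)^2\le K\ell(z)\}.\tag{5}$$

Such functions exist. Indeed, the set on the left of (5) is the epigraph of a member of $\Gamma_0$, and each of its points $z=w+\varepsilon(\hat\nu+u)$ satisfies
$$d(z,W)^2\le\varepsilon^2\|\hat\nu+u\|^2\le2\varepsilon^2(1+\langle\hat\nu,u\rangle)=2\varepsilon\ell(z).\tag{6}$$
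Note that (5) implies $\operatorname{epi}\psi\cap(C\times\mathbb R)=W$ and $d(\cdot,W)\le K$ on $\operatorname{epi}\psi$. In particular, $\psi$ is bounded below and has bounded domain.

The next lemma allows us to move the flag slightly and to raise the heights by any amount, while changing the epigraph only near $W$.

**Lemma 6** *Let $\psi$ touch $C$ along $(\omega,s,t)$, and let $\eta>0$. There is a neighborhood of $\omega$ in $\mathcal H^3$ with the following property. For every flag $\omega'$ in it and all $s'\ge s$, $t'\ge t$, some $\psi'\in\Gamma_0$ touches $C$ along $(\omega',s',t')$ and satisfies*
$$\operatorname{epi}\psi'\setminus(W+\eta\mathbb B)=\operatorname{epi}\psi\setminus(W+\eta\mathbb B).$$

*Proof* Write $G:=\operatorname{epi}\psi$, and use primes for the objects attached to $(\omega',s',t')$. Choose $\delta\in(0,\varepsilon)$ with
$$\sqrt{K\delta}\le\eta\qquad\text{and}\qquad\delta+K\sqrt{2\delta/\varepsilon}\le\eta .$$
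Put $I:=G\cap\{\ell\ge\delta\}$. Since $\operatorname{dom}\psi$ is bounded, for all $\omega'$ near $\omega$ we have $\ell'\ge\delta/2$ on $I$ and $\|a'-a\|,\|b'-b\|\le\delta/2$. Then $W'\subset W+\frac\delta2\mathbb B$. Define
$$G':=\overline{\operatorname{conv}}\Big(I\cup\big(W'+\tfrac\delta4(\hat\nu'+\mathbb B)\big)\Big).$$
This closed convex set is stable under upward translation, and its last coordinate is bounded below. So it is the epigraph of some $\psi'\in\Gamma_0$.

The function $d(\cdot,W')$ is bounded on $I$. Together with (6), this gives $K'>0$ such that $d(\cdot,W')^2\le K'\ell'$ on both sets generating $G'$. This inequality defines a closed convex set, so it holds on $G'$. Hence $\psi'$ touches $C$ along $(\omega',s',t')$.

If $z\in G\setminus G'$, then $\ell(z)<\delta$, and so $d(z,W)\le\sqrt{K\delta}\le\eta$.

Now let $z\in G'\setminus G$. Put $p:=P_Gz$ and $\xi:=(z-p)/\|z-p\|$. We have
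$$G'\subset\overline{\operatorname{conv}}\big(G\cup(W+\delta\mathbb B)\big)\subset G+\delta\mathbb B .$$
Thus $\|z-p\|\le\delta$. Writing $\sigma$ for support functions, we also get
$$\sigma_G(\xi)=\langle\xi,p\rangle<\langle\xi,z\rangle\le\max\{\sigma_G(\xi),\sigma_W(\xi)+\delta\}.$$
Combining this with (5) gives
$$\sigma_W(\xi)+\varepsilon(1+\langle\xi,\hat\nu\rangle)\le\sigma_G(\xi)<\sigma_W(\xi)+\delta,$$
and therefore $\|\xi+\hat\nu\|^2<2\delta/\varepsilon$. Let $w:=P_Wp$. Since $w\in G$, we have $\langle\xi,p-w\rangle\ge0$. It follows that
$$\|p-w\|^2\le K\ell(p)=K\langle\hat\nu,p-w\rangle\le K\langle\hat\nu+\xi,p-w\rangle .$$
Hence $\|p-w\|\le K\sqrt{2\delta/\varepsilon}$, and $d(z,W)\le\eta$. □

Consider a call about $\psi$ whose argument in $\mathcal H$ is $y$. Its *site* is $J_{\gamma\psi}y$ for a resolvent call, $y$ for a value call, and the first component of $P_{\operatorname{epi}\psi}(y,r)$ for an epigraphical call. For a flag $\omega=(a,b,\nu)$, put
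$$Z_{\mathsf R}(\omega):=\varnothing,\qquad Z_{\mathsf V}(\omega):=[a,b],\qquad Z_{\mathsf E}(\omega):=[a,b]-[0,\infty)\nu .$$

**Lemma 7** *Consider a call about $\psi\in\Gamma_0$, allowed for type $\mathsf X$, with argument $y$ and site $x$.*

(a) *If $f\in\Gamma_0$ agrees with $\psi$ near $x$, then the call has the same answer for $f$ as for $\psi$.*

(b) *If $\psi$ touches $C$ along $(\omega,s,t)$ and $y\notin Z_{\mathsf X}(\omega)$, then $x\notin[a,b]$.*

*Proof* Resolvents and projections are unique solutions of convex minimization problems, for which local minimizers are global. This proves (a).

By (5), each $w\in W$ lies on the boundary of the ball $w+\varepsilon(\hat\nu+\mathbb B)\subset\operatorname{epi}\psi$. So every normal vector to $\operatorname{epi}\psi$ at $w$ is a nonnegative multiple of $-\hat\nu$. In particular, $\partial\psi$ is empty on $[a,b]$, and no resolvent call has its site there. If an epigraphical call has its site in $[a,b]$, then its answer lies in $W$, and hence $y\in Z_{\mathsf E}(\omega)$. The case of a value call is immediate. □

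The following lemma is needed only for randomized methods.

**Lemma 8** *For every Borel probability measure $\mu$ on $\mathcal H$, there is a countable set that meets each closed convex set $Z$ with $\dim Z\le2$ and $\mu(Z)>0$.*

*Proof* For $d=0,1,2$ in turn, let $\mathcal L_d$ be the family of $d$-dimensional affine subspaces $L$ with $\mu(L\setminus M_d)>0$. Here $M_d$ is the union of all members of $\mathcal L_0,\dots,\mathcal L_{d-1}$, and $M_0=\varnothing$. Every affine subspace of dimension less than $d$ is null outside $M_d$. So the sets $L\setminus M_d$ with $L\in\mathcal L_d$ have null pairwise intersections, and $\mathcal L_d$ is countable.

Take the union of countable dense subsets of all these subspaces. Given $Z$, choose an affine subspace $L$ of least dimension $d$ with $\mu(Z\cap L)>0$. By minimality, $\mu(Z\cap M_d)=0$ and the convex set $Z\cap L$ has dimension $d$. Hence $L\in\mathcal L_d$, and $Z\cap L$ has nonempty interior in $L$. It therefore meets the dense subset chosen in $L$. □

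**Theorem 9** *Suppose that no countable set meets $Z_{\mathsf X}(\omega)$ for all flags $\omega$ of $C$. Then for every deterministic or randomized method of type $\mathsf X$ there is $f\in\Gamma_0$, with bounded domain and attaining a finite minimum on $C$, such that with positive probability the outputs do not converge weakly to a minimizer of $f$ on $C$.*

*Proof* We regard a deterministic method as having a constant seed.

*Step 1: a family of flags that can avoid every call.*

Call a set of flags *small* if some countable set meets $Z_{\mathsf X}(\omega)$ for each of its members $\omega$. Countable unions of small sets are small. Let $\mathcal F$ be the set of flags with no small neighborhood in the space of flags. By the Lindelöf property, as in the Cantor–Bendixson argument, the complement of $\mathcal F$ is small. Thus $\mathcal F\ne\varnothing$, and every neighborhood of a member of $\mathcal F$ meets $\mathcal F$ in a set that is not small. Lemma 8 now gives the following property.

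$(*)$ For every Borel probability measure $\mu$ on $\mathcal H$, the flags $\omega\in\mathcal F$ with $\mu(Z_{\mathsf X}(\omega))=0$ are dense in $\mathcal F$.

*Step 2: a simulated run.*

The run is divided into phases $k=1,2,\dots$, starting with phase 1. The heights in phase $k$ are
$$(1-2^{-k},\,1-2^{-k-1})\quad(k\text{ odd}),\qquad(1-2^{-k-1},\,1-2^{-k})\quad(k\text{ even}).$$
Both heights are nondecreasing in $k$. Fix $\omega_0=(a_0,b_0,\nu_0)\in\mathcal F$, and let $\psi_0$ touch $C$ along $(\omega_0,\frac12,\frac34)$. Put
$$\eta_0:=\tfrac14\|b_0-a_0\|,\qquad\pi(x):=\frac{\langle x-a_0,b_0-a_0\rangle}{\|b_0-a_0\|^2}.$$

Suppose that $\omega_{n-1}\in\mathcal F$, $\psi_{n-1}$ and $\eta_{n-1}>0$ have been chosen, and that $n-1$ calls have been answered. These answers and the seed determine the $n$th call. Let $y_n$ be its argument in $\mathcal H$. By $(*)$ and Lemma 6, we can choose $\omega_n=(a_n,b_n,\nu_n)\in\mathcal F$ and $\psi_n\in\Gamma_0$ so that:

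- $\|a_n-a_{n-1}\|\le\eta_{n-1}/2$ and $\|b_n-b_{n-1}\|\le\eta_{n-1}/2$;
- $y_n\notin Z_{\mathsf X}(\omega_n)$ almost surely;
- $\psi_n$ touches $C$ along $\omega_n$, with the heights of the current phase;
- $\operatorname{epi}\psi_n$ and $\operatorname{epi}\psi_{n-1}$ agree outside $N_{n-1}:=W_{n-1}+\eta_{n-1}\mathbb B$.

Here $W_n$ denotes the set $W$ attached to $\psi_n$.

Answer the $n$th call using $\psi_n$. Let $c_n$ be its site, and let $\tilde x_n$ be the resulting output. These are random variables, because the answers for a fixed function depend on the call in a Borel manner. By Lemma 7(b), we can choose $\eta_n\in(0,\eta_{n-1}/2]$ with
$$\mathbb P\big(d(c_n,[a_n,b_n])\le\eta_n\big)\le2^{-n-3}.\tag{7}$$
An odd phase ends after step $n$ if $\mathbb P(\pi(\tilde x_n)<\frac13)\ge\frac34$. An even phase ends after step $n$ if $\mathbb P(\pi(\tilde x_n)>\frac23)\ge\frac34$. Note that $\omega_n$, $\psi_n$, $\eta_n$ and the phases do not depend on the seed.

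*Step 3: the limit function.*

The sequences $a_n$ and $b_n$ converge to points $a,b\in C$ within distance $\eta_0$ of $a_0$ and $b_0$, respectively. Thus $\pi(a)\le\frac14$ and $\pi(b)\ge\frac34$. The heights converge to some pair $(s,t)$. So $W_n$ converges in the Hausdorff distance to
$$W_\infty:=[(a,s),(b,t)]+\{0\}\times[0,\infty).$$
Since the heights never decrease, $W_n\subset W_{n-1}+\frac12\eta_{n-1}\mathbb B$. Hence the closed sets $N_n$ decrease, and their intersection is $W_\infty$. It follows that $\operatorname{epi}\psi_m$ agrees with $\operatorname{epi}\psi_n$ outside $N_n$ for all $m\ge n$.

Define
$$G:=\{z:d(z,\operatorname{epi}\psi_n)\to0\}.$$
This set is closed, convex and stable under upward translation. It contains $W_\infty$, and for each $n$ it agrees with $\operatorname{epi}\psi_n$ outside $N_n$. In particular, $G\subset\operatorname{epi}\psi_0\cup N_0$. So $G=\operatorname{epi}f$ for some $f\in\Gamma_0$ with bounded domain.

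Since $\operatorname{epi}\psi_n\cap(C\times\mathbb R)=W_n\subset N_n$ for all $n$, we have
$$\operatorname{epi}f\cap(C\times\mathbb R)=W_\infty .$$
Thus $C\cap\operatorname{dom}f=[a,b]$, and $f$ is affine on this segment, with end values $s$ and $t$.

*Step 4: failure of convergence.*

The functions $f$ and $\psi_n$ agree on the open set $\{x:d(x,[a_n,b_n])>\eta_n\}$. By (7), Lemma 7(a) and induction, there is an event $\Lambda$ with $\mathbb P(\Lambda)\ge\frac78$ on which the simulated run is the true run for $f$.

Assume that the true outputs almost surely converge weakly to a minimizer of $f$ on $C$. Then $\pi(\tilde x_n)$ converges almost surely on $\Lambda$.

If an odd phase never ends, then $s<t$, and $a$ is the only minimizer. This gives $\liminf_n\mathbb P(\pi(\tilde x_n)<\frac13)\ge\frac78$, so the phase does end, a contradiction. The same argument applies to even phases. Hence every phase $k$ ends at some time $n_k$. But then
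$$\mathbb P\Big(\Lambda\cap\big\{|\pi(\tilde x_{n_{k+1}})-\pi(\tilde x_{n_k})|>\tfrac13\big\}\Big)\ge1-\tfrac18-\tfrac14-\tfrac14=\tfrac38$$
for every $k$. This contradicts almost sure convergence on $\Lambda$. □

### 2.3 The characterization and some examples

**Theorem 10** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space, and let $\mathsf X\in\{\mathsf R,\mathsf V,\mathsf E\}$. The following statements are equivalent.*

(a) *There is a deterministic method of type $\mathsf X$ whose outputs converge strongly to $(z_1,z_2)$ for every Intermixed Problem on $C$.*

(b) *There is a deterministic or randomized method of type $\mathsf X$ whose outputs almost surely converge weakly to a minimizer of $f$ on $C$, for every $f\in\Gamma_0$ that has bounded domain and attains a finite minimum on $C$.*

(c) *The set $C$ satisfies condition $(\mathsf X)$.*

*When they hold, the method in* (a) *can be chosen to call only the $J_{f_i}$ if $\mathsf X=\mathsf R$, and only the $P_{\operatorname{epi}f_i}$ if $\mathsf X=\mathsf E$.*

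*Proof* (c) ⟹ (a). Adding constants to the $f_i$ does not change the problem. So we can combine Proposition 5 with Theorem 4. The latest output is repeated while the next terms of the models are being obtained.

(a) ⟹ (b). Take $f_i=f$, $A_i=0$, $T_i=\mathrm{Id}$ and $g_i=0$.

(b) ⟹ (c). We first show that $\operatorname{bd}C$ contains no triangle. Suppose that it contains a triangle $\Theta$, with centroid $p$. The interior and the algebraic interior of a closed convex subset of $\mathcal H$ coincide. So there is a vector $e$ with $p+te\notin C$ for all $t>0$.

Let $L$ be the affine hull of $\Theta\cup\{p+e\}$, which has dimension three. No point of $C\cap L$ lies strictly on the same side of the plane of $\Theta$ as $p+e$. Otherwise, a convex combination of that point and a point of $\Theta$ would have the form $p+te$ with $t>0$.

Thus the plane of $\Theta$ supports $C\cap L$ in $L$. Parallel segments in $\Theta$ give uncountably many flags of $C\cap L$ with pairwise disjoint half-strips. By Theorem 9, statement (b) fails for $C\cap L$ in $L\cong\mathbb R^3$, even for type $\mathsf E$.

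On the other hand, extend a function $f$ on $L$ by $+\infty$ outside $L$. Then
$$J_{\gamma f}y=J_{\gamma f}P_Ly,\qquad P_{\operatorname{epi}f}(y,r)=P_{\operatorname{epi}f}(P_Ly,r).$$
So the method in (b), with its outputs projected onto $L$, gives such a method for $C\cap L$. This is a contradiction.

Since $\operatorname{bd}C$ contains no triangle, either $\operatorname{int}C\neq\varnothing$ or $C$ lies in a line. In both cases every segment $[a,b]\subset\operatorname{bd}C$ belongs to a flag $(a,b,\nu)$. By Theorem 9, some countable set meets $Z_{\mathsf X}(\omega)$ for every flag $\omega$. For $\mathsf X=\mathsf R$ this means that there are no flags, which is $(\mathsf R)$. For $\mathsf X=\mathsf V$ or $\mathsf E$ it gives $(\mathsf X)$ directly. □

**Corollary 11**

(a) *Every nonempty closed convex subset of $\mathbb R^2$ satisfies $(\mathsf V)$.*

(b) *Suppose that $\dim\mathcal H\ge3$, that $C$ is invariant under all isometries of $\mathcal H$ onto itself fixing some line pointwise, and that $\operatorname{bd}C$ contains no triangle. Then $C$ satisfies $(\mathsf E)$.*

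(c) *In dimension at least three, finite or infinite, the second-order cone $\{(x,t):\|x\|\le t\}$ satisfies $(\mathsf E)$ but not $(\mathsf V)$.*

(d) *Condition $(\mathsf E)$ fails for every polyhedron $C\subsetneq\mathbb R^d$ with $d\ge3$ and $\dim C\ge2$. It also fails for the positive semidefinite cones of order at least three.*

*Proof* (a) This is clear if $C$ lies in a line. Otherwise, boundary segments on different lines have disjoint relative interiors, and these are open in the separable space $\operatorname{bd}C$.

(b) We may assume that the line is $\mathbb Re$. Write $x'$ for the component of $x$ orthogonal to $e$, and let $(a,b,\nu)$ be a flag. If $\nu'=0$, then the face exposed by $\nu$ is invariant and is not a singleton, so it contains a triangle. Hence $\nu'\ne0$.

By invariance, each maximizer $x$ of $\langle\nu,\cdot\rangle$ on $C$ satisfies $x'=t\nu'$ for some $t\ge0$, that is, $x-t\nu\in\mathbb Re$. The points of $\mathbb Re$ obtained from $a$ and $b$ are distinct, because $a-b\perp\nu$. So the half-strip contains a segment of $\mathbb Re$ and meets $\mathbb Qe$.

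(c) The nonzero proper faces of this cone are rays, and there are uncountably many of them. So (b) applies and $(\mathsf V)$ fails.

(d) The boundaries of these sets contain triangles. □

Among smooth pointed cones, the rotational symmetry used above is also necessary.

**Proposition 12** *Let $d\ge3$, and let $C\subset\mathbb R^d$ be a pointed closed convex cone with nonempty interior. Suppose that $\operatorname{bd}C\setminus\{0\}$ is of class $C^2$. Then $C$ satisfies $(\mathsf E)$ if and only if $C$ is a circular cone.*

*Proof* Circular cones are covered by Corollary 11(b). Conversely, let $Q$ be as in $(\mathsf E)$. The set $\Sigma:=\{x\in\operatorname{bd}C:\|x\|=1\}$ is a compact connected $C^2$ manifold of dimension $d-2$. Let $\nu(x)$ be the outer unit normal of $C$ at $x\in\Sigma$. Then $\nu$ is of class $C^1$, and $d\nu_x$ maps the tangent space $T_x\Sigma=\{x,\nu(x)\}^\perp$ into itself.

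Applying $(\mathsf E)$ to the flags $(x,2x,\nu(x))$, we see that $\Sigma$ is covered by the countably many closed sets
$$\Sigma_q:=\{x\in\Sigma:q=s_q(x)x-t_q(x)\nu(x)\}\qquad(q\in Q\setminus\{0\}),$$
where $s_q(x):=\langle q,x\rangle$ and $t_q(x):=-\langle q,\nu(x)\rangle$.

Let $x$ be a nonisolated point of $\Sigma_q$, and let $v$ be a limit of unit secant directions of $\Sigma_q$ at $x$. Differentiate the defining equation in the direction $v$ and take the tangential component. This gives
$$t_q(x)\,d\nu_x(v)=s_q(x)\,v.\tag{8}$$
Here $t_q(x)\ne0$, since otherwise $s_q(x)=0$ and $q=0$.

At points interior to $\Sigma_q$ in $\Sigma$, (8) holds for all tangent vectors $v$. By Baire's theorem, the union of these interiors is dense in $\Sigma$. Hence $d\nu_x=\kappa(x)\,\mathrm{Id}$ on all of $\Sigma$, for some continuous function $\kappa$. Define
$$c(x):=\frac{\kappa(x)x-\nu(x)}{\sqrt{1+\kappa(x)^2}} .$$
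By (8), $c(x)=\pm q/\|q\|$ at each nonisolated point of $\Sigma_q$. Each $\Sigma_q$ has at most countably many isolated points. So the continuous mapping $c$ has countable range, and it is constant because $\Sigma$ is connected.

This constant vector is orthogonal to every $T_x\Sigma$. Thus $\Sigma$ lies in the intersection of the unit sphere with a hyperplane. Being open and closed in this $(d-2)$-sphere, $\Sigma$ equals it. Since $C$ is the convex hull of its boundary, $C$ is circular. □

*Remark 13* We end with some comments on the scope of the results.

(1) Theorem 10 requires neither $\operatorname{dom}f_i\subset C$, as in [1], nor the existence of multipliers, as in [6]. For example, let $C:=\{x\in\mathbb R^3:(x_1^2+x_2^2)^{1/2}\le x_3\}$. Let $f(x):=h(x)-\sqrt{x_1-x_3}$ for $x_1\ge x_3$ and $f(x):=\infty$ otherwise, where $h$ is any finite convex function. Then $C\cap\operatorname{dom}f$ is a ray, and $\partial f+\partial\iota_C$ has empty domain. Every solvable problem with such functions is covered by Theorem 10 and Corollary 11(c).

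(2) In the proof of Theorem 9 for a deterministic method, $f$ agrees with $\psi_n$ on a neighborhood of the $n$th site. So the deterministic characterizations do not change if every call also returns the whole subdifferential at its site.

(3) The advantage of the epigraphical projection depends on exact answers. To see this, take $C=\mathcal H$ and build a model from the exact pairs $(J_fy,f(J_fy))$, as in Proposition 5. For every $z\in\mathcal H\times\mathbb R$,
$$\|P_{\operatorname{epi}\varphi_n}z-P_{\operatorname{epi}f}z\|^2\le d\big(z,D_n+\{0\}\times[0,\infty)\big)^2-d(z,\operatorname{epi}\varphi_n)^2 .$$
The right side is known, and it tends to zero by (M1) and Step 2 of that proof. So finitely many calls of type $\mathsf R$ give an epigraphical projection to any prescribed accuracy. A method that needs only such approximations can therefore solve every problem on a set only if that set satisfies $(\mathsf R)$.

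(4) We restrict only the information available about the functions $f_i$. We make no claim about rates of convergence or about the cost of the subproblems defining $J_{i,n}$.
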